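# Causal Generative Neural Networks of Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a Causal Generative Neural Network (CGNN) must be to reach error $\epsilon$ in Gaussian Maximum Mean Discrepancy (MMD). Let $\kappa$ be the number of nodes in the largest connected component of the causal graph. For every directed acyclic graph, and every positive Hölder density on the cube that factorizes along it, one hidden layer of $O\big((\log(1/\epsilon)/\log\log(1/\epsilon))^{\kappa}\big)$ ReLU units per variable suffices. The same networks reproduce the causal mechanisms, hence all interventions, to any fixed uniform tolerance. For densities that are only continuous, every exponent above $\kappa$ suffices. The bound is optimal for every graph: one $C^\infty$ density requires this many parameters from all ReLU generators of a given depth, causal or not, however large their weights.

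## 1 Introduction

A generative model that follows a causal graph can simulate interventions as well as observations. Goudet et al. [2017] built such models, called CGNNs, by giving each variable a one-hidden-layer network fed by its parents and by noise. Their main theoretical result (Propositions 2 and 3) is that CGNNs approximate a continuous causal model uniformly, and therefore in Gaussian MMD. It gives no bound on the width.

Later work has made this picture more precise. For generators free of any graph, some authors obtain MMD error $\epsilon$ from networks of size polynomial in $1/\epsilon$, down to $O(\epsilon^{-2})$ for bounded kernels [Lu and Lu, 2020; Yang et al., 2022]. Others keep the graph, and prove expressivity for discrete variables [Xia et al., 2021], polynomial Wasserstein rates for Lipschitz mechanisms [Tan et al., 2024], or polynomial total variation rates governed by the largest parent set [Chen et al., 2026]. Without continuity, several sparse graphs are known not to speed up Wasserstein estimation [Bartl and Eckstein, 2025].

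For Gaussian kernels, matching moments is known to give much faster convergence; see e.g. [Karvonen et al., 2021]. The moments up to order $m$ are matched by $O(m^d)$ atoms [Tchakaloff, 1957], but these atoms need not respect the independences of the graph. Reducing one noise variable at a time, as in [Rosset et al., 2017], does respect them, but the sizes of the supports then multiply. We show that this loss can be avoided.

Write
$$\ell(\epsilon)=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)} .$$
Our main result is that **the optimal CGNN width is of order $\ell(\epsilon)^\kappa$ on every graph**, for positive Hölder densities. Equivalently, width $N$ gives error $\exp(-cN^{1/\kappa}\log N)$, and in general only the constant $c$ can be improved. In particular, a chain is as costly as a complete graph.

We represent the moments of the target by small signed networks (Section 2). We then compress these networks and turn them into a CGNN (Section 3, Proposition 5). Lastly, we prove the matching lower bound (Section 4, Proposition 8).

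## 2 The objects of study: FCMs and diagrams

Let $\mathcal G$ be a Directed Acyclic Graph (DAG) on $V=\{1,\dots,d\}$. We write $\mathrm{Pa}(v)$ for the parents of $v$, $\mathrm{Ch}(v)$ for its children, and $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$. Connectedness refers to the skeleton, and $\kappa$ is the size of the largest component. A Functional Causal Model (FCM) on $\mathcal G$ is a system
$$X_v\leftarrow f_v(X_{\mathrm{Pa}(v)},E_v),\qquad E_1,\dots,E_d\ \text{independent and uniform on }[0,1].$$
A **CGNN of width $N$** is an FCM whose mechanisms $\hat f_v$ are networks with one hidden layer of at most $N$ ReLU units. Its distribution is denoted $\hat P$.

### 2.1 Regular distributions and interventions

We call $P$ **regular** if it has a continuous, strictly positive density $h$ on $[0,1]^d$ of the form $h(x)=\prod_v h_v(x_v\mid x_{\mathrm{Pa}(v)})$. Each $h_v$ is a ratio of marginals of $h$. It is therefore continuous and bounded away from zero, and it is Hölder when $h$ is.

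As in [Goudet et al., 2017], the FCM attached to $P$ takes $f_v(x,e)$ to be the $e$-quantile of $h_v(\cdot\mid x)$, which is continuous in $(x,e)$. We extend $f_v$ to $[-1,2]^{\mathrm{Pa}(v)}\times[0,1]$ by clipping $x$ to the cube, and take $\|\hat f_v-f_v\|_\infty$ on this domain.

Suppose that $\max_v\|\hat f_v-f_v\|_\infty\le\zeta\le1$. Then all generated values stay in $[-1,2]$. By induction along $\mathcal G$, the outputs of the two models become uniformly close as $\zeta\to0$, for all noise values and all interventions with values in $[0,1]$.

### 2.2 Background and notations

Fix $\gamma>0$ and let $k(x,x')=\exp(-\gamma\|x-x'\|^2)$. We set
$$\mathrm{MMD}(P,Q)^2=\iint k\;d(P-Q)\,d(P-Q).$$
Thus $\mathrm{MMD}(P,Q)$ is the norm of $\int k(x,\cdot)\,d(P-Q)(x)$ in the Hilbert space of $k$ [Gretton et al., 2012]. The square is additive in $k$, so our results extend to finite sums of Gaussian kernels.

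The *moments up to order $m$* are the integrals of $x^\alpha$ for $\alpha\in\{0,\dots,m\}^d$. Constants $C,c>0$ may change between lines. They may depend on $\mathcal G$, $\gamma$, $P$ and fixed tolerances, but never on $m$ or $\epsilon$.

**The grid.** Put $n=2m$. Let $Y\subset[0,1]$ be the $n$ Gauss–Legendre nodes, with weights $w_y$. The weights are positive, sum to one and are at most $C/n$, and the rule is exact up to degree $4m-1$ [Szegő, 1975]. We write $M_v$ for averaging over the variable $y_v$ with these weights.

**A reproducing kernel.** Let $p_l$ be the orthonormal Legendre polynomials on $[0,1]$. Fix a smooth function $\vartheta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The de la Vallée Poussin kernel
$$K(y,x)=\sum_l \vartheta(l/m)\,p_l(y)p_l(x)$$
is symmetric, has degree at most $2m$ in each variable, and reproduces polynomials of degree at most $m$. It also satisfies the classical bound
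$$\sup_y\int_0^1|K(y,x)|\,dx\le C. \tag{1}$$
Indeed, the Cesàro kernels $\sum_{i\le l}\binom{l-i+2}{2}p_i(y)p_i(x)$ are nonnegative [Fejér, 1909] and have integral $\binom{l+2}2$. Three summations by parts express $K$ through those with $l\le 2m$, with coefficients $O(m^{-3})$.

**Diagrams.** A set $A\subset V$ is *ancestral* if it contains the parents of its elements. Its set of *sinks* $\mathrm{Si}(A)$ consists of its elements with no child in $A$. We put $\mathcal C_A=\prod_{v\in \mathrm{Si}(A)}(I-M_v)$.

Let $A$ be nonempty, connected and ancestral. A **diagram** $\Gamma$ on $A$ consists of a probability space $\Omega_v$ and a bounded real *factor* $F_v$ on $\prod_{u\in\mathrm{Fa}(v)}(Y\times\Omega_u)$, for each $v\in A$. Its *value* is
$$\langle\Gamma\rangle(y)=\mathbb E\prod_{v\in A}F_v\big((y_u,\omega_u)_{u\in\mathrm{Fa}(v)}\big),\qquad y\in Y^A,$$
where the $\omega_u\in\Omega_u$ are independent. We use the following terms:

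- The *amplitude* of $\Gamma$ is $\prod_v\|F_v\|_\infty$.
- $\Gamma$ is *finite* if every $\Omega_v$ is a finite set with the uniform law. Its *size* is then the largest number of nonzero entries of a factor.
- $\Gamma$ is *centered* if $M_vF_v=0$ for every sink $v$.

If $v$ is a sink, $y_v$ occurs only in $F_v$. A linear operator acting on $y_v$ can then be applied to the value by applying it to $F_v$.

**Proposition 1 (Representing moments with small diagrams).** *Let $P$ be regular. There are numbers $\delta_m\to0$, with $\delta_m\le Cm^{-\beta/2}$ if $h$ is Hölder of order $\beta\in(0,1]$, such that the following holds for large $m$. There are functions $q_v$ on $Y^{\mathrm{Fa}(v)}$, and functions $T_A$ on $Y^A$ for ancestral $A$, such that:*

*i) $|q_v-h_v|\le\delta_m$ and $M_vq_v=1$;*

*ii) $T_\emptyset=1$, and $T_A$ is the product of the $T_B$ over the components $B$ of $A$;*

*iii) $P$ has the same moments up to order $m$ as the signed measure on $Y^V$ with masses*
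$$\Big(\prod_{v\in V}w_{y_v}\Big)\sum_{A\ \mathrm{ancestral}}T_A(y_A)\prod_{v\notin A}q_v(y_{\mathrm{Fa}(v)}); \tag{2}$$

*iv) if $A$ is nonempty and connected, $T_A$ is a sum of at most $d2^d$ functions $\mathcal C_A\langle\Gamma\rangle$, where each $\Gamma$ has amplitude at most $C\delta_m$.*

*Proof.* Take the Bernstein polynomial of $h_v$ of degree $\lfloor m/d\rfloor$ in each variable. Add the polynomial in $x_{\mathrm{Pa}(v)}$ that makes its integral in $x_v$ equal to one, and call the result $q_v$. This gives i), with the stated behavior of $\delta_m=\max_v\|q_v-h_v\|_\infty$.

Write $h_A=\prod_{v\in A}h_v$ and $q_A=\prod_{v\in A}q_v$. For ancestral $A$, let $\mathcal K_A$ be the integral operator with kernel $\prod_{v\in A}K(y_v,x_v)$. Define
$$\rho_A=\mathcal K_Ah_A,\qquad T_A=\sum_{D\subset\mathrm{Si}(A)}(-1)^{|D|}\,q_D\,\rho_{A\setminus D}.$$
Both expressions factorize over components, which gives ii).

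Consider the sum $\sum_AT_Aq_{V\setminus A}$. For ancestral $B$, the coefficient of $\rho_Bq_{V\setminus B}$ is $\sum_D(-1)^{|D|}$, where $D$ ranges over the subsets of $\{v\notin B:\mathrm{Pa}(v)\subset B\}$. This set is nonempty unless $B=V$, so the sum equals $\rho_V$. Moreover $\sum_yw_yy^iK(y,x)=x^i$ for $i\le m$. This proves iii).

Let $v\in\mathrm{Si}(A)$ and $D\subset\mathrm{Si}(A)\setminus\{v\}$. Then $M_v\rho_{A\setminus D}=\rho_{A\setminus (D\cup\{v\})}$, so the terms indexed by $D$ and $D\cup\{v\}$ cancel in $M_vT_A$. Hence $T_A=\mathcal C_AT_A$.

For ancestral $B$, the polynomial $q_B$ has degree at most $m$ in each variable, so $\mathcal K_Bq_B=q_B$. For nonempty $A$ it follows that
$$T_A=\sum_{D\subset\mathrm{Si}(A)}(-1)^{|D|}\,q_D\;\mathcal K_{A\setminus D}\,(h_{A\setminus D}-q_{A\setminus D}).$$
Telescope each difference into at most $d$ products $\prod_{u\in A\setminus D}\varphi_u$. In each product, one $\varphi_u$ equals $h_u-q_u$, and every other equals $h_u$ or $q_u$.

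Each resulting term is the value of a diagram. Let $\omega_u$ be uniform on $[0,1]$, and let $x_u$ be the $\omega_u$-quantile of the density proportional to $|K(y_u,\cdot)|$. Take $F_u=q_u(y_{\mathrm{Fa}(u)})$ for $u\in D$, and otherwise
$$F_u=\|K(y_u,\cdot)\|_1\;\operatorname{sign}K(y_u,x_u)\;\varphi_u(x_{\mathrm{Fa}(u)}).$$
Absorb $(-1)^{|D|}$ into one factor. By (1), the amplitude is at most $C\delta_m$. ∎

## 3 Causal generative networks of small width

The function $T_A$ has $n^{|A|}$ entries. We first rewrite it exactly with diagrams of about that size, keeping their amplitude small. Small amplitude then allows us to insert these signed objects into a probability distribution.

### 3.1 Compressing diagrams

We use Lemma 1 of Cohen et al. [2015]: for every matrix $\mathcal L$ with $D$ rows and every $\theta>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $D/\theta$ of them different from $1$, such that the orthogonal projector $\Pi$ onto the range of $W\mathcal L^\top$ has all its diagonal entries at most $\theta$.

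Let $H$ index the diagonal entries of $W$ different from $1$, and put $Q=W\Pi$. Since $\mathcal LW\Pi=\mathcal LW$, we obtain
$$|H|\le D/\theta,\qquad \text{each row of $Q$ has norm}\le\sqrt\theta,\qquad \mathcal LQz=\mathcal Lz\ \text{ whenever } z|_H=0. \tag{3}$$
We combine (3) with products of sampling errors, a device familiar from sparse grids and multi-index Monte Carlo [Haji-Ali et al., 2016].

**Proposition 2 (Exact compression).** *For $\eta\in(0,1)$ there is $J=J(d,\eta)$ such that the following holds for all large $n$ and all $R\ge1$. Let $\Gamma$ be a diagram of amplitude $a$ on a set $A$ with $b$ nodes. Then $\mathcal C_A\langle\Gamma\rangle$ is the sum of the values of at most $J$ finite centered diagrams, each of amplitude at most $JR^ba$ and size at most $3n^b+n^{b+\eta}/R$.*

*Proof.* By rescaling, assume that $a=1$ and $\|F_v\|_\infty=1$ for all $v$. In this proof, constants depend only on $d$ and $\eta$. Put
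$$r=\lfloor n^{\eta/(4b+2)}\rfloor,\qquad\theta=r^{-4b-2}.$$
A *row* of $F_v$ is a set of $n$ entries obtained by fixing all arguments except $y_v$. Call $F_v$ *thin* if it vanishes outside a set of at most $n^{b+\eta}$ entries, where for a sink this set must be a union of rows.

*Step 1: making the spaces finite.* Let $L$ be the least power of $r$ with $L\ge bn^{2b^2+b}$. Replace each $\Omega_v$ by the index set of $L$ independent samples from it. At each $y$, the new value is an unbiased average over $L^b$ tuples. Two tuples that share no sample are independent, so the variance is at most $b/L$. Summing over $y$ shows that some draw changes the value by at most $n^{-b^2}$ everywhere. Fix such a draw.

*Step 2: splitting one factor.* Consider any finite diagram whose factors are bounded by $1$, and in which every $|\Omega_u|$ is a power of $r$ not exceeding $L$. Fix $v$, and let $U=\{u\in\mathrm{Fa}(v):|\Omega_u|>1\}$. If $U$ is empty, $F_v$ is already thin, so assume that it is nonempty.

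For fixed $y_{\mathrm{Fa}(v)}$, the remaining $n^{b-|\mathrm{Fa}(v)|}$ entries of the value are a linear function $\mathcal L$ of the array $F_v(y_{\mathrm{Fa}(v)},\cdot)$. Apply (3) to each of these maps. If $v$ is a sink, $\mathcal L$ does not depend on $y_v$, and we make the same choice for all $y_v$.

Assembling these choices gives a block diagonal matrix $Q$ and a set $H$ of at most $n^b/\theta\le n^{b+\eta}$ entries. The factor $F_v1_H$ is thin. Put $F'=F_v-F_v1_H$.

For $u\in U$, partition $\Omega_u$ into groups of $r$ elements. Form $\Omega_u'$ by picking one uniform element from each group, all choices being independent. Set
$$Z=\prod_{u\in U}Z_u,\qquad Z_u=1-r\,1_{\Omega'_u}(\omega_u).$$
By (3), the value of the diagram is unchanged if $F_v$ is replaced by
$$F_v1_H\;+\;\sum_{\emptyset\ne U'\subset U}(-1)^{|U'|+1}F'\prod_{u\in U'}r1_{\Omega_u'}\;+\;Q(F'Z). \tag{4}$$
Inserting $r1_{\Omega'_u}$ in the expectation amounts to restricting $\Omega_u$ to $\Omega_u'$. Each middle term therefore gives a diagram on smaller spaces, with factor $\pm F'$ at $v$.

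We now bound the last term. For deterministic coefficients $z$, the sum $\sum_{\omega_u}z(\omega_u)Z_u(\omega_u)$ has one independent centered contribution per group. That contribution is bounded by $r$ times the Euclidean norm of $z$ on the group. By Hoeffding's inequality, the $L^p$ norm of the sum is at most $C\sqrt p\,r\|z\|_2$ for $p\ge2$. Applying this one coordinate at a time, with Minkowski's inequality, gives
$$\Big\|\sum_\omega z(\omega)Z(\omega)\Big\|_{L^p}\le(C\sqrt p\,r)^b\|z\|_2 .$$

Since $Q$ is block diagonal, each entry of $Q(F'Z)$ has this form, with $\|z\|_2\le\sqrt\theta\,\|F_v\|_\infty$. There are at most $(nL)^b\le n^C$ entries. Taking $p=\log n$, we get for large $n$
$$\mathbb E\|Q(F'Z)\|_\infty\le C(\log n)^{b/2}r^{-b-1}\|F_v\|_\infty\le\|F_v\|_\infty/r .$$

Fix sets $\Omega'_u$ that achieve this bound. Then (4) splits the diagram into at most $2^b+1$ diagrams. In each of them, the factors other than $F_v$ are restrictions of the old ones, no space or sup norm has grown, and one of the following holds:

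- the factor at $v$ is thin;
- $\prod_u|\Omega_u|$ has been divided by at least $r$;
- $\|F_v\|_\infty$ has been divided by at least $r$.

*Step 3: iterating.* Repeat Step 2 on each resulting diagram until $F_v$ is thin or $\|F_v\|_\infty\le n^{-b^2}$. Every branch stops after at most $b\log_rL+b^2\log_rn+2\le C$ splits. Set aside the diagrams of the second kind.

Do this for each $v$ in turn. Restriction preserves thinness, so we obtain
$$\langle\Gamma\rangle=\sum_{j\le C}\langle\Gamma_j\rangle+\Phi,\qquad\|\Phi\|_\infty\le Cn^{-b^2},$$
where all factors of all $\Gamma_j$ are thin and bounded by $1$.

*Step 4: centering and pruning.* Apply $\mathcal C_A$ to this identity. In $\Gamma_j$, this replaces each sink factor by $F_v-M_vF_v$, which is thin and bounded by $2$.

Next treat each factor in turn. Let $s\le n^{b+\eta}$ be its number of nonzero entries. Consider the multipliers $\lambda\in[0,R]^s$ of these entries that satisfy $\sum_i\lambda_i=s$, preserve the value of the diagram and, for a sink, keep every row centered. They form a polytope containing $(1,\dots,1)$.

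A thin sink factor has at most $n^{b+\eta-1}\le n^b$ nonzero rows, so the polytope has at most $3n^b$ equality constraints. At a vertex, at most $3n^b$ multipliers lie in $(0,R)$, and at most $s/R$ equal $R$. Using such a vertex for each factor gives the stated size, and amplitude at most $(2R)^b$.

*Step 5: the remainder.* Let $\Psi=\mathcal C_A\Phi$, and take $\Omega_v=Y^A$ for every $v$. Let $F_v$ be the indicator that the $\omega_u$, $u\in\mathrm{Fa}(v)$, all equal a common $z\in Y^A$ with $z_{\mathrm{Fa}(v)}=y_{\mathrm{Fa}(v)}$. Multiply one factor $F_v$ by $n^{b^2}\Psi(\omega_v)$. Since $A$ is connected, this diagram has value $\Psi$. Its size is at most $n^b$ and its amplitude at most $C$.

Let $y^*\in Y$ have maximal weight. At each sink, apply the operator
$$F\mapsto F-(M_vF)\,1_{\{y_v=y^*\}}/w_{y^*}.$$
It centers the factor and leaves $\Psi$ unchanged. Each row had at most one nonzero entry, so the sup norm does not grow and the size at most doubles. ∎

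### 3.2 Restoring positivity

Fix a regular $P$ and $\eta\in(0,1)$. Set
$$S=n^\kappa\ \text{ if $h$ is Hölder},\qquad S=n^{\kappa+\eta}\ \text{ otherwise}.$$

We construct a Bayesian network on $\mathcal G$ with finitely many states per node. Each state $s$ has a *value* $y(s)\in Y$. The states include the elements of $Y$, which we call *plain* and which are their own values. The other states are called *marked*. Given the states of the parents of $v$, the *base law* of $v$ puts mass $w_yq_v(y\mid y(s_{\mathrm{Pa}(v)}))$ on $y\in Y$.

**Proposition 3 (Matching moments along the graph).** *For large $m$, there is such a Bayesian network whose vector of values has a law $P_m$ with the same moments as $P$ up to order $m$. Moreover, each node and each configuration of its parents has a set of "active" marked states, such that:*

*i) marked states that are not active have conditional probability zero;*

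*ii) the number of active states, summed over all configurations, is at most $CS$;*

*iii) the conditional probability of the value $y$ is within $t_mw_y$ of its base mass, where $t_m\to0$, and equals the base mass if no active state has value $y$.*

*Proof.* Apply Proposition 2 to the diagrams of Proposition 1. In the general case take $R=1$. If $h$ is Hölder of order $\beta\le1$, use $\beta/(4d)$ in place of $\eta$ and take $R=n^{\beta/(4d)}$, so that $R^b\delta_m\le Cm^{-\beta/4}$.

In both cases we obtain a bounded number of finite centered diagrams $\Gamma_j$ on connected ancestral sets $A_j$. Their sizes are at most $4S$, their amplitudes tend to zero, and
$$T_B=\sum_{j:\,A_j=B}\langle\Gamma_j\rangle\quad\text{for every nonempty connected ancestral }B. \tag{5}$$
Denote their spaces by $\Omega_{v,j}$ and their factors by $F_{v,j}$. Rescale the factors of each diagram to have equal sup norms. Then $t_m=\max_v\sum_j\|F_{v,j}\|_\infty$ tends to zero.

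The marked states of $v$ are the tuples $(y_v,j,\omega_v,\tau_v)$ with $v\in A_j$ and $\omega_v\in\Omega_{v,j}$. Here $\tau_v$ consists of one sign $\tau_{v,u}\in\{\pm1\}$ for each $u\in\mathrm{Ch}(v)\cap A_j$. If $v$ and all its parents are marked with the same index $j$, put
$$g_v(s_v\mid s_{\mathrm{Pa}(v)})=\frac{w_{y_v}\,F_{v,j}\big((y_u,\omega_u)_{u\in\mathrm{Fa}(v)}\big)}{|\Omega_{v,j}|\;2^{|\mathrm{Ch}(v)\cap A_j|}}\prod_{u\in\mathrm{Ch}(v)\cap A_j}\tau_{v,u}\prod_{u\in\mathrm{Pa}(v)}\tau_{u,v}.$$
Otherwise put $g_v=0$. The active states are those with $g_v\ne0$, which gives ii).

The sum of $|g_v|$ over the states of value $y$ is at most $t_mw_y$. The sum of $g_v$ over the states of index $j$ is zero. This follows by summing a sign if $v$ has a child in $A_j$, and from centering otherwise.

Let $\pi_v=|g_v|$ on marked states. Define $\pi_v$ on the plain state $y$ so that the states of value $y$ have total $\pi_v$-mass equal to the base mass. Since $q_v\ge c$, we have $\pi_v\ge0$ for large $m$. Thus $\pi_v+g_v$ is a probability kernel, and it satisfies i) and iii). Note that $\pi_v$ depends on no sign.

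It remains to show that the law of the values is (2). Fix the values, expand $\prod_v(\pi_v+g_v)$, and let $A$ be the set of nodes that contribute $g_v$.

If $A$ is not ancestral, some edge $u\to v$ has $u\notin A$ and $v\in A$. In every nonzero summand the sign $\tau_{u,v}$ then occurs exactly once, so the sum over states vanishes.

If $A$ is ancestral, sum out the states outside $A$ in reverse topological order. This yields $\prod_{v\notin A}w_{y_v}q_v$. The rest factorizes over the components $B$ of $A$. In a nonzero summand, all nodes of $B$ carry the same index $j$, and $B\subset A_j$. There are two cases:

- If $B\ne A_j$, some edge goes from $B$ to $A_j\setminus B$, because $A_j$ is connected and $B$ is ancestral. Its sign occurs once, so the contribution vanishes.
- If $B=A_j$, every sign occurs twice. The contribution is $\langle\Gamma_j\rangle\prod_{v\in B}w_{y_v}$.

By (5) and Proposition 1 ii), the total is (2). ∎

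### 3.3 Realizing finite models with CGNNs

A CGNN passes only one real number along each edge, so we store the marks in small displacements of the values. That such displacements can carry information is the known reason why the Markov property is not weakly closed [Cheridito and Eckstein, 2023, Prop. 3.3]. We generate atoms with steep ramps, as do Yang et al. [2022].

We use the following *table lookup*. Suppose that a step function of $e\in[0,1]$ is prescribed at each of finitely many points $x$. Choose $\alpha$ so that the numbers $\alpha\cdot x$ are at least $2$ apart. Then a single step function $g(\alpha\cdot x+e)$ realizes the whole table, with $g=0$ outside the intervals $\alpha\cdot x+[0,1]$. Its sup norm is that of the table. Each nonzero function in the table contributes its own jumps and at most two more.

**Proposition 4.** *Let $\zeta\in(0,1)$. For large $m$, there are CGNNs on $\mathcal G$ of width at most $CS$ for which $\max_v\|\hat f_v-f_v\|_\infty\le6\zeta$ and $\mathrm{MMD}(P_m,\hat P)$ is arbitrarily small.*

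*Proof.* *Step 1: sampling the states.* Let $f^0_v(y_{\mathrm{Pa}(v)},e)$ be the quantile function of the base law. The Gauss measures converge weakly to Lebesgue measure, $h_v$ is uniformly continuous, and $\delta_m\to0$. Hence the distribution functions of the base law and of $h_v(\cdot\mid y_{\mathrm{Pa}(v)})$ differ by $o(1)$, uniformly in all arguments. As $h_v\ge c$, we have $|f_v^0-f_v|\le\zeta$ for large $m$.

Cut $[0,1]$ into $\lceil1/\zeta\rceil$ equal *zones*. For large $m$, each zone has base mass at least $c$.

Fix a configuration of the parents, with $r$ active states. If $r=0$, sample the plain state $f_v^0$. Otherwise let $Y'$ consist of the values of the active states and of the $r$ points of largest base mass in each zone (all its points if it has fewer). Then $|Y'|\le Cr$.

Within each zone, $Y'$ has base mass at least $c\min(1,r/n)$. By Proposition 3, the conditional law of the value differs from the base law only on $Y'$, and by at most $Ct_m\min(1,r/n)$ in total. For large $m$, this discrepancy is smaller than the base mass of $Y'$ in every zone.

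Reassign the set $\{e:f_v^0\in Y'\}$, from left to right, to the states with values in $Y'$, in increasing order of value. Give each state a length equal to its conditional probability. Keep $f_v^0$ elsewhere. This defines an exact sampler $\sigma_v(s_{\mathrm{Pa}(v)},e)$. It differs from $f_v^0$ on at most $Cr$ intervals, on each of which both are constant.

The old and new cumulative masses on $Y'$ differ by less than the base mass of $Y'$ in any zone. So no whole zone lies between the old and the new value, and $|y(\sigma_v)-f_v^0|\le2\zeta$.

*Step 2: a network of step functions.* By universal approximation [Cybenko, 1989], $f_v$ is within $\zeta/2$ of a finite sum of Lipschitz functions of linear forms in $(x,e)$. After a small perturbation, we may assume that $e$ has a nonzero coefficient in every form. Replace each univariate function by a fine staircase. This gives $\varphi_v$ with $\|\varphi_v-f_v\|_\infty\le\zeta$, a bound which persists when the staircases are averaged over short windows. The number of jumps does not depend on $m$.

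Let $g_0(\alpha_0\cdot x+e)$ realize the table $f_v^0-\varphi_v$ on $Y^{\mathrm{Pa}(v)}$. It has at most $Cn^{|\mathrm{Fa}(v)|}\le CS$ jumps, and $|g_0|\le2\zeta$.

For $0<\lambda\le\zeta$, encode the states of each node by distinct reals $\bar s$, with $|\bar s-y(s)|\le\lambda$ and with $\bar s=s$ for plain states. Let $g_1(\alpha_1\cdot x+e)$ realize, at the points $x=\bar s_{\mathrm{Pa}(v)}$, the table
$$e\mapsto\overline{\sigma_v(s_{\mathrm{Pa}(v)},e)}-f_v^0\big(y(s_{\mathrm{Pa}(v)}),e\big).$$
This function is zero for configurations without active states. By Step 1 and Proposition 3 ii), $g_1$ has at most $CS$ jumps, and $|g_1|\le3\zeta$. Put
$$\tilde f_v(x,e)=\varphi_v(x,e)+g_0(\alpha_0\cdot x+e)+g_1(\alpha_1\cdot x+e).$$

The first two terms do not depend on $\lambda$. They are locally constant at $(y_{\mathrm{Pa}(v)},e)$ for all but finitely many $e$. Hence
$$\tilde f_v(\bar s_{\mathrm{Pa}(v)},e)=\overline{\sigma_v(s_{\mathrm{Pa}(v)},e)} \tag{6}$$
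for all configurations, outside a set of $e$ whose measure tends to zero with $\lambda$.

*Step 3: passing to ReLU units.* Fix a small $\lambda$. Define $\hat f_v$ by averaging every univariate step function in $\tilde f_v$ over a short window. Each jump becomes a ramp, which takes two ReLU units, so the width is at most $CS$. Averaging does not increase the sup norms of $g_0$ and $g_1$, so $\|\hat f_v-f_v\|_\infty\le6\zeta$.

A short enough window enlarges the exceptional set in (6) by an arbitrarily small measure. By induction along $\mathcal G$, the CGNN outputs the encoded states of the Bayesian network with probability arbitrarily close to one. These outputs are within $\lambda$ of the values in every coordinate. Since $k$ is bounded and uniformly continuous, the claim follows. ∎

### 3.4 Bounding the score

We can now strengthen both Propositions 2 and 3 of [Goudet et al., 2017] with a single network.

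**Proposition 5 (Main result: upper bound).** *Let $\mathcal G$ be any DAG, let $P$ be regular, and let $\zeta,\eta\in(0,1)$. For every sufficiently small $\epsilon$, there is a CGNN on $\mathcal G$ with*
$$\mathrm{MMD}(P,\hat P)\le\epsilon\qquad\text{and}\qquad\max_v\|\hat f_v-f_v\|_\infty\le\zeta,$$
*whose width is at most*

*i) $C\,\ell(\epsilon)^{\kappa}$ if $h$ is Hölder of any positive order;*

*ii) $C\,\ell(\epsilon)^{\kappa+\eta}$ in general.*

*Proof.* Let $l=\lfloor m/2\rfloor$. The Taylor polynomial of $e^{-t}$ of degree $l$, evaluated at $t=\gamma\|x-x'\|^2$, has degree at most $m$ in $x$. It is therefore annihilated by $P-P_m$. Both measures are supported in the cube, so
$$\mathrm{MMD}(P,P_m)^2\le\frac{4(\gamma d)^{l+1}}{(l+1)!}. \tag{7}$$
For large $m$ this gives $\mathrm{MMD}(P,P_m)\le m^{-m/5}$. Taking $m=\lceil6\,\ell(\epsilon)\rceil$ makes this at most $\epsilon/2$ for small $\epsilon$. Proposition 4, with tolerance $\zeta/6$, concludes. ∎

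### 3.5 Handling irregular distributions

Goudet et al. allow the density to be supported on a general compact set. For completeness, we note that a polylogarithmic width suffices in that case too, and even without a density, at the price of a larger exponent. The reduction is that of Rosset et al. [2017].

**Proposition 6.** *If $P$ is compactly supported and factorizes along $\mathcal G$, then for small $\epsilon$ some CGNN on $\mathcal G$ of width at most $C\ell(\epsilon)^{\kappa^2}$ satisfies $\mathrm{MMD}(P,\hat P)\le\epsilon$.*

*Proof.* After a translation and a dilation, which only changes $\gamma$, $P$ is supported in the cube. Conditional quantiles give an FCM for $P$ with measurable mechanisms taking values in $[0,1]$.

Each component of $\mathcal G$ has at most $D=(m+1)^\kappa$ moments up to order $m$. Their vector is an integral with respect to the law of any one noise variable. By Carathéodory's theorem for integrals, that law can be replaced by one with at most $D+1$ atoms without changing the vector. Do this for each noise variable in turn.

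Each mechanism is now a table with at most $(D+1)^{\kappa-1}$ parent configurations, and at most $D+1$ steps for each. Table lookup and steep ramps realize it with $CD^\kappa$ units, outside an event of arbitrarily small probability. Conclude with (7). ∎

## 4 Optimality

Fix a depth $L$. A **generator of size $W$** is a feedforward network of ReLU and identity units, of depth at most $L$, with at most $W$ weights and biases. Skip connections are allowed. The inputs are independent and uniform on $[0,1]$, and $d$ of the units are outputs.

For $L\ge2d$, a CGNN of width $N$ on any DAG is a generator of size $CN$. This includes the variant of Goudet et al. with shared noise variables for confounders. In this section, constants depend only on $d$, $\gamma$ and $L$.

### 4.1 Counting generated distributions

We use Warren's bound in the form given by Goldberg and Jerrum [1995]: $s\ge W$ polynomials of degree at most $L$ in $W$ variables take at most $(8eLs/W)^W$ sign vectors. We apply it layer by layer, following Bartlett et al. [1998]. A related count by output comparisons, for the Wasserstein distance, appears in [arXiv:2612.36284].

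**Proposition 7.** *Let $0<\epsilon\le1/2$, and let $P_1,\dots,P_M$ be distributions on $[0,1]^d$ at mutual MMD at least $8\epsilon$. If each is within MMD $\epsilon$ of a generator of size $W$, then $\log M\le CW\log(W/\epsilon)$.*

*Proof.* Draw $s=\lceil2/\epsilon^2\rceil$ noise vectors in $[0,1]^W$, and feed them to all $M$ generators. The expected squared MMD between a generator and its empirical distribution is at most $1/s$. By Markov's inequality, some draw makes this MMD at most $\epsilon$ for at least $M/2$ generators. Fix this draw and keep these generators.

Let $R=1+1/(\epsilon\sqrt\gamma)$. Take a grid of $[-R,R]$ that contains the endpoints, has mesh at most $\epsilon/\sqrt{2\gamma d}$, and has at most $C\epsilon^{-2}$ points. The *pattern* of a generator lists the comparisons of each output coordinate with each grid point, on each noise vector.

There are at most $(2W)^{CW}$ architectures. Fix one. Once the signs in the earlier layers are fixed on all noise vectors, the pre-activations in the next layer are polynomials of degree at most $L$ in the parameters. Apply Warren's bound to each layer and then to the comparisons. In total there are at most $(W/\epsilon)^{CW}$ patterns.

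Suppose that two retained generators $i\ne j$ have the same pattern. Let $g$ be the function $\int k(x,\cdot)\,d(P_i-P_j)(x)$ divided by its norm. Then $g$ is $\sqrt{2\gamma}$-Lipschitz. Outside $[-R,R]^d$ it satisfies $|g|\le e^{-1/\epsilon^2}/(8\epsilon)\le\epsilon/8$.

On each noise vector, the two outputs lie either in the same grid cell or both outside $[-R,R]^d$. In either case, the values of $g$ differ by at most $\epsilon$. Therefore
$$\mathrm{MMD}(P_i,P_j)=\int g\,d(P_i-P_j)\le2\epsilon+\epsilon+2\epsilon,$$
a contradiction. Hence $M/2\le(W/\epsilon)^{CW}$. ∎

### 4.2 Building a hard smooth density

A mechanism involves only one node and its parents, but fine oscillations can transmit an address through a whole component. This lets a smooth factorized density control $m^\kappa$ moments separately. Unwanted terms are removed by the classical Prouhet cancellation: the parity sign of $m+1$ binary digits is orthogonal to all polynomials of degree at most $m$ in these digits.

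**Proposition 8 (Main result: lower bound).** *For every DAG $\mathcal G$ and depth $L$, there is a regular $P$ with a $C^\infty$ density such that, for every sufficiently small $\epsilon$, every generator within MMD $\epsilon$ of $P$ has size at least $c\,\ell(\epsilon)^\kappa$.*

*Proof.* Let $B$ be a component with $\kappa$ nodes. The variables outside $B$ will be independent and uniform. We use the scales $m_j=\Lambda^{j-1}m_1$, where the integers $\Lambda\ge2$ and $m_1$ are chosen at the end.

*Step 1: the perturbation at scale $m$.* Subdivide $I_m=[1/m,2/m)$ three times, each time into equal cells:

- into $m^\kappa$ cells, indexed by an *address* $a(x)\in\{1,\dots,m\}^B$;
- each of these into $m+1$ cells of length $\Delta=m^{-\kappa-1}/(m+1)$, indexed from left to right by $i(x)\in\{0,\dots,m\}$;
- each of these dyadically, using $d(m+1)$ binary digits.

Group the digits into $d$ blocks of $m+1$. Let $\tau_v(x)\in\{\pm1\}$ be the parity sign of block $v$. Fix a nonzero $\chi_0\in C_c^\infty(0,1)$ with $0\le\chi_0\le1$. Let $\chi$ be a rescaled copy of $\chi_0$ on each finest cell, and zero outside $I_m$. Put $\psi_l(i)=(-1)^{l-i}\binom li$.

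Fix $v_0\in B$. Let $t$ be any map from addresses to $\{1,\dots,m^m\}/m^m$. Put $t_{v_0}=t$, and $t_v=1$ for $v\ne v_0$. For $v\in B$, writing $a=a(x_v)$, define
$$g_{v,m}=m^{-m}\,t_v(a)\,\psi_{a_v}(i(x_v))\,\chi(x_v)\prod_{u\in\mathrm{Ch}(v)}\tau_u(x_v)\prod_{u\in\mathrm{Pa}(v)}\chi(x_u)\,\tau_v(x_u)\,1_{\{a(x_u)=a\}} .$$
This function is zero unless $x_{\mathrm{Fa}(v)}\in I_m^{\mathrm{Fa}(v)}$. It integrates to zero in $x_v$, since $\sum_i\psi_l(i)=0$ for $l\ge1$. It is smooth and bounded by $(2/m)^m$, and its derivatives of order $s$ are at most $C_s(2/m)^m2^{Csm}$.

These bounds are summable over the scales for every $s$. Thus, for large $m_1$ and any choice of $t$ at each scale,
$$h=\prod_{v\in B}\Big(1+\sum_jg_{v,m_j}\Big) \tag{8}$$
is the $C^\infty$ density of a regular distribution.

*Step 2: separating moments.* Let $m=m_j$, and suppose that the maps at earlier scales have been chosen. Let $P_t$ be given by (8), with the map $t$ at scale $m$ and with later scales omitted. For $\alpha\in\{1,\dots,m\}^B$, expand the product in $\int x^\alpha dP_t$. In a given term, let $A$ be the set of nodes that contribute $g_{v,m}$. The terms with $A=\emptyset$ do not depend on $t$.

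Suppose that $\emptyset\ne A\ne B$. Then some edge $u\to v$ has exactly one endpoint in $A$, and the term is supported on $x_u\in I_m$. The intervals $I_{m_i}$ are disjoint, so the term is zero if it contains a factor of an earlier scale involving $x_u$. Otherwise, block $v$ of the digits of $x_u$ occurs only in one factor $\tau_v(x_u)$ and in $x_u^{\alpha_u}$. The latter has degree at most $m$ in these $m+1$ digits, so the term integrates to zero.

If $A=B$, every sign is squared and all addresses must agree. The term equals
$$m^{-\kappa m}\sum_at(a)\prod_{v\in B}\int_{\{x\in I_m:\,a(x)=a\}}x^{\alpha_v}\,\psi_{a_v}(i(x))\,\chi(x)^{1+|\mathrm{Ch}(v)|}\,dx .$$
Summing over $i(x)$ takes a finite difference of $x^{\alpha_v}$, of order $a_v$ and step $\Delta$. So the integral vanishes if $a_v>\alpha_v$. If $a_v=\alpha_v$, it equals $\alpha_v!\,\Delta^{\alpha_v+1}\int\chi_0^{1+|\mathrm{Ch}(v)|}$.

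For $t\ne t'$, choose $\alpha$ minimal, in the coordinatewise order, with $t(\alpha)\ne t'(\alpha)$. Only $a=\alpha$ contributes to the difference of the moments. With $\nu=P_t-P_{t'}$, we get
$$\Big|\int x^\alpha d\nu\Big|\ge m^{-C_1m}. \tag{9}$$

*Step 3: separating in MMD.* Expanding $e^{2\gamma x\cdot x'}$ gives
$$\mathrm{MMD}(P_t,P_{t'})^2=\sum_{\mu\in\mathbb N^d}\frac{(2\gamma)^{|\mu|}}{\mu!}\Big(\int x^\mu e^{-\gamma\|x\|^2}d\nu\Big)^2. \tag{10}$$
Let $l=\lceil(C_1+1)m\rceil$. On the cube, $x^\alpha$ is within $(\gamma d)^l/l!$ of
$$e^{-\gamma\|x\|^2}\;x^\alpha\sum_{s<l}\frac{(\gamma\|x\|^2)^s}{s!}.$$
The polynomial factor has degree at most $Cm$, and its coefficients are nonnegative with sum at most $e^{\gamma d}$. By (10),
$$\Big|\int x^\alpha d\nu\Big|\le m^{Cm}\,\mathrm{MMD}(P_t,P_{t'})+\frac{2(\gamma d)^l}{l!}.$$
For large $m$, the last term is at most half the right side of (9). Hence
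$$\mathrm{MMD}(P_t,P_{t'})\ge8\epsilon_j,\qquad\epsilon_j=m_j^{-C_2m_j}.$$
The constant $C_2$ does not depend on $\Lambda$, on $m_1$, or on the earlier choices.

*Step 4: choosing the maps.* There are $\exp(m^{\kappa+1}\log m)$ maps $t$. If $W\le cm^\kappa$ with $c$ small enough, then $CW\log(W/\epsilon_j)<m^{\kappa+1}\log m$. By Proposition 7, some $P_t$ is at MMD greater than $\epsilon_j$ from every generator of size $\lfloor cm_j^\kappa\rfloor$. Choose such a $t$ at each scale in turn, and let $P$ be given by (8).

Take $\Lambda\ge C_2+2$, and then $m_1$ large. The scales after $m_j$ change the density by at most
$$C\sum_{i>j}(2/m_i)^{m_i}\le Cm_j^{-\Lambda m_j}\le\epsilon_j/2 .$$
The MMD is at most the $L^1$ distance between densities. So, for every $j$, $P$ is at MMD greater than $\epsilon_j/2$ from all generators of size at most $cm_j^\kappa$.

Given a small $\epsilon$, let $j$ be the largest index with $\epsilon_j\ge2\epsilon$. Then $\epsilon_{j+1}<2\epsilon$, which forces $m_j=m_{j+1}/\Lambda\ge c\,\ell(\epsilon)$. The claim follows. ∎

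## 5 Conclusion

We have turned the universal approximation theorem for CGNNs into a sharp rate. On every DAG, positive Hölder densities are reached at Gaussian MMD $\epsilon$ with width of order $\ell(\epsilon)^\kappa$, by networks that stay uniformly close to the causal mechanisms. In general, no ReLU generator of fixed depth achieves a smaller order, even for $C^\infty$ densities.

These results concern existence: they do not bound the weights or analyze training. Open questions include i) removing the loss $\eta$ for densities that are only continuous, ii) finding the optimal exponent when the density may vanish, which lies between $\kappa$ and $\kappa^2$, and iii) extending the upper bound to hidden confounders.
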